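# ON THE LIMITS OF REGULARIZATION BY EMBEDDING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A variational inequality in a Banach space can be regularized by pulling it back to a densely embedded reflexive space and adding a small multiple of a fixed strongly monotone operator. We ask whether this can be done, for a given monotone operator, so that the regularized solutions stay bounded in the original space for every solvable right-hand side. On every infinite-dimensional separable Banach space we construct a Lipschitz monotone operator for which every non-surjective embedding fails with every regularizer: for some uniquely solvable equation, the regularized solutions tend to infinity. For the equation $g(u)=f$ in $L^p(\mathbb R)$, where $1<p<\infty$ and $g$ is an increasing homeomorphism of $\mathbb R$ with $|g(r)|\le c|r|^{p-1}$, some compact embedding succeeds if and only if $|g^{-1}|^p$ is comparable to a convex function. For bounded linear monotone equations in a separable Hilbert space, some compact embedding always succeeds.

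*Mathematics Subject Classification.* Primary 47A52; Secondary 47H05, 47J20.

*Key words and phrases.* Variational inequalities, embedding, elliptic super-regularization, oversmoothing, divergence.

## 1. INTRODUCTION

In what follows, $Y$ is a real Banach space with dual $Y^*$. We write $\langle\cdot,\cdot\rangle$ for every duality pairing and $\|\cdot\|$ for every norm. Given a closed convex set $\Omega\subset Y$, an operator $F:Y\to Y^*$ and $f\in Y^*$, the associated variational inequality asks for $u\in\Omega$ with

$$\langle Fu-f,v-u\rangle\ge0,\qquad\forall v\in\Omega.\tag{1}$$

We shall need only the case $\Omega=Y$, in which (1) is the equation $Fu=f$.

Djafari Rouhani and Khan [5] approximate (1) in an auxiliary reflexive space $X$, in the spirit of the elliptic super-regularization of Browder and Ton [4]. They use a continuous linear map $\zeta:X\to Y$ and a hemicontinuous strongly monotone operator $R:X\to X^*$. For exact data and $\Omega=Y$, the equation underlying their procedure is

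$$\zeta^*F\zeta x_\epsilon+\epsilon Rx_\epsilon=\zeta^*f,\qquad u_\epsilon=\zeta x_\epsilon.\tag{2}$$

Their convergence theorem, stated for pseudo-monotone $F$, assumes that the regularized solutions are bounded and deduces that (1) is solvable. They close by asking about the converse. They recall that it holds for monotone operators, and that Gwinner [6] obtained it for certain pseudo-monotone ones.

The monotone result, which goes back to Browder [3], applies to (2) when (1) has a solution in $\zeta(X)$. Without such a solution, $x_\epsilon$ cannot stay bounded in $X$. However, $\zeta$ is chosen before the solution is known, and it cannot be onto if $Y$ is not reflexive. The useful form of the converse would therefore assert that $u_\epsilon$ stays bounded in $Y$ whenever (1) is solvable, at least if $\zeta$ and $R$ are well chosen for $F$.

In the theory of ill-posed problems, regularization with a solution outside $\zeta(X)$ is called oversmoothing. Natterer [9] treated $F=A^*A$ when the linear operator $A$ is tied to a Hilbert scale by a two-sided estimate. Hofmann and Mathé [7] and Hofmann and Plato [8] treated nonlinear least squares problems under estimates of the same kind. In the negative direction, Seidman [11] showed that least squares approximations on unsuitable subspaces may diverge. An example of that type shows that one method is badly matched to one operator, and leaves room for a better match.

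Here we fix the operator first and allow $X$, $\zeta$ and $R$ to be designed for it, independently of $f$ and $\epsilon$. We obtain three results.

- Let $Fu=g(u)$ on $L^p(\mathbb R)$, where $1<p<\infty$ and $g$ is an increasing homeomorphism with $|g(r)|\le c|r|^{p-1}$. Then either a standard second order regularization converges for all solvable data, or every compact embedding fails with every $R$. A convexity condition on $g$ decides which case occurs (Theorem 3.1). The equation $u^3/(1+u^2)=f$ in $L^2(\mathbb R)$ is of the second kind.
- Every infinite-dimensional separable Banach space carries a Lipschitz gradient of a convex function for which every non-surjective embedding, compact or not, fails with every $R$ (Theorem 3.2).
- No bounded linear monotone operator on a separable Hilbert space behaves in this way. Each has a compact embedding which gives norm convergence for all solvable data (Theorem 3.3).

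Failure means that, for some uniquely solvable equation, $\|u_\epsilon\|\to\infty$ as $\epsilon\to0$. Thus no choice of parameters $\epsilon_n\to0$ can repair it.

Section 2 fixes the terminology. Section 3 contains the auxiliary estimates, the three theorems and two examples. The last section discusses perturbed data and the scope of the results.

## 2. PRELIMINARIES

From now on, $F:Y\to Y^*$ is monotone, continuous and bounded on bounded sets.

**Definition 2.1.** A *scheme* for $Y$ is a triple $(X,\zeta,R)$ in which $X$ is a real reflexive Banach space, $\zeta:X\to Y$ is linear and continuous with dense range, and $R:X\to X^*$ is hemicontinuous and satisfies, for some $m>0$,

$$\langle Rx-Rz,x-z\rangle\ge m\|x-z\|^2,\qquad\forall x,z\in X.$$

These are the hypotheses of [5] for $\Omega=Y$. The operator $R$ need not be linear, bounded or a gradient.

**Definition 2.2.** A scheme is *compact* if $\zeta$ is compact. A scheme for $L^p(\mathbb R)$ is *locally compact* if $x\mapsto(\zeta x)|_Q$ is compact from $X$ to $L^1(Q)$ for every bounded interval $Q$.

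Compact schemes for $L^p(\mathbb R)$ are locally compact, and so are schemes based on the inclusion of a Sobolev space of positive order.

The following facts can be found in Zeidler [12].

**Theorem 2.1.** *A hemicontinuous strongly monotone operator from a real reflexive Banach space to its dual is bijective. A monotone operator defined on a whole Banach space is locally bounded, and hence bounded on compact sets.*

Consequently, (2) has exactly one solution $x_\epsilon(f)$ for each $f\in Y^*$ and $\epsilon>0$. We put $u_\epsilon(f)=\zeta x_\epsilon(f)$. We write $r_+=\max(r,0)$, and $|Q|$ for the Lebesgue measure of $Q$.

## 3. REGULARIZATION

We begin with two lemmas that hold for every scheme.

**Lemma 3.1.** *Let $f,f'\in Y^*$, $z\in X$ and $0<\epsilon<\epsilon'$. Put $x=x_\epsilon(f)$, $u=u_\epsilon(f)$ and $v=u_\epsilon(f')$. Then*

$$\langle Fu-Fv,u-v\rangle\le\langle f-f',u-v\rangle,\qquad \|u-v\|\le\frac{\|\zeta\|}{m\epsilon}\|\zeta^*(f-f')\|,\tag{3}$$

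$$\langle Fu-f,u-\zeta z\rangle+\frac{m\epsilon}2\|x-z\|^2\le\frac{\epsilon}{2m}\|Rz\|^2,\tag{4}$$

$$\langle Fu-f,u_{\epsilon'}(f)-u\rangle\ge0.\tag{5}$$

*Proof.* With $y=x_\epsilon(f')$, subtraction of the two equations gives

$$\langle Fu-Fv,u-v\rangle+m\epsilon\|x-y\|^2\le\langle\zeta^*(f-f'),x-y\rangle.$$

This implies (3). Next,

$$\langle Fu-f,u-\zeta z\rangle=-\epsilon\langle Rx,x-z\rangle\le-m\epsilon\|x-z\|^2+\epsilon\|Rz\|\|x-z\|,$$

which implies (4). Finally, let $u'=u_{\epsilon'}(f)$, $r=f-Fu$ and $r'=f-Fu'$. Then

$$\Big(\frac1\epsilon-\frac1{\epsilon'}\Big)\langle r,u-u'\rangle=\Big\langle\frac r\epsilon-\frac{r'}{\epsilon'},u-u'\Big\rangle+\frac1{\epsilon'}\langle Fu-Fu',u-u'\rangle.$$

The first term on the right is nonnegative by (2) and the monotonicity of $R$. The second is nonnegative by the monotonicity of $F$. This proves (5). $\square$

**Lemma 3.2.** *Given $M,\eta>0$ and $w\in Y$, there is $\epsilon_0>0$ such that $\langle f-Fu_\epsilon(f),w\rangle\le\eta$ whenever $\epsilon\le\epsilon_0$, $\|f\|\le M$ and $\|u_\epsilon(f)\|\le M$.*

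*Proof.* The norm of $r=f-Fu_\epsilon(f)$ is at most a constant $M'$ depending only on $M$. For $t>0$, choose $z\in X$ with $\|\zeta z-tw\|\le1$. By (4),

$$t\langle r,w\rangle\le M'(1+M)+\frac\epsilon{2m}\|Rz\|^2.$$

It suffices to take first $t$ large and then $\epsilon_0$ small. $\square$

Until the end of the proof of Theorem 3.1, let $Y=L^p(\mathbb R)$ with $1<p<\infty$. Let $g$ be an increasing homeomorphism of $\mathbb R$ with $|g(r)|\le c|r|^{p-1}$, and set

$$Fu=g\circ u.$$

This operator is continuous, bounded on bounded sets and strictly monotone. In particular, $w$ is the only solution of $Fu=Fw$. Put

$$b(r,s)=\int_s^r\big(g(\tau)-g(s)\big)\,d\tau\ge0,\qquad G(r)=b(r,0).$$

Since $g$ is onto, $G(r)/|r|\to\infty$ as $|r|\to\infty$.

A regularizer may couple distant parts of the line in an arbitrary way. The next lemma bounds the number of intervals that it can disturb along the whole regularization path.

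**Lemma 3.3.** *Fix a scheme and $\rho,\ell,\eta>0$. There is an integer $k$ with the following property. If $\|w\|\le\rho$, then in any finite family of disjoint intervals of length $\ell$ on which $w=0$, all but at most $k$ of the intervals $Q$ satisfy*

$$\sup_{0<\epsilon\le1}\int_Q|u_\epsilon(Fw)|\le\eta.\tag{6}$$

*Proof.* Write $u_\epsilon=u_\epsilon(Fw)$ and $E(u)=\int b(u,w)$. The function $E$ is convex, its derivative is $F-Fw$, and $E(0)\le\langle Fw,w\rangle\le c\rho^p$. Hence (4), with $z=0$, gives

$$0\le E(u_\epsilon)\le B:=c\rho^p+\frac{\|R0\|^2}{2m},\qquad0<\epsilon\le1.\tag{7}$$

For $\epsilon<\epsilon'$, inequality (5) gives

$$E(u_{\epsilon'})-E(u_\epsilon)=\int b(u_{\epsilon'},u_\epsilon)+\langle Fu_\epsilon-Fw,u_{\epsilon'}-u_\epsilon\rangle\ge\int b(u_{\epsilon'},u_\epsilon).\tag{8}$$

Let $Q$ belong to the family. Then $\int_QG(u_\epsilon)\le B$ by (7). If also $|Q\cap\{|u_\epsilon|>\sigma\}|\le\sigma$, then for every $T>0$,

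$$\int_Q|u_\epsilon|\le\sigma\ell+\sigma T+B\sup_{|r|>T}\frac{|r|}{G(r)}.$$

Fix $T$, and then $\sigma>0$, so that the right side is at most $\eta$. Each $Q$ violating (6) now has a parameter $\epsilon_Q\le1$ with

$$|Q\cap\{|u_{\epsilon_Q}|>\sigma\}|>\sigma.$$

Choose $\beta>0$ such that $G(r)\ge\beta$ for $|r|\ge\sigma/2$, and $b(r,s)\ge\beta$ for $|r|\ge\sigma$, $|s|\le\sigma/2$. Put $K=\lceil2B/(\beta\sigma)\rceil$. Call $Q$ *active at* $\epsilon$ if $|Q\cap\{|u_\epsilon|>\sigma/2\}|>\sigma/2$. By (7), at most $K$ intervals are active at any $\epsilon\le1$.

Suppose that more than $k=K(K+1)$ intervals violate (6). Select one with the smallest $\epsilon_Q$, discard all intervals active at $\epsilon_Q$, including $Q$ itself, and repeat with the remaining ones. This produces $Q_1,\dots,Q_{K+2}$ with increasing parameters, such that $Q_{i+1}$ is not active at $\epsilon_{Q_i}$. On a subset of $Q_{i+1}$ of measure at least $\sigma/2$, we have both $|u_{\epsilon_{Q_{i+1}}}|>\sigma$ and $|u_{\epsilon_{Q_i}}|\le\sigma/2$. By (8), each of the $K+1$ steps increases $E$ by at least $\beta\sigma/2$. This contradicts (7). $\square$

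**Lemma 3.4.** *Let $0<M<|a|\ell^{1/p}$ and $\gamma=g(a)$. There is $\eta>0$ such that, on an interval $Q$ of length $\ell$, no functions $u,v\in L^p(Q)$ satisfy*

$$\|u\|\le M,\quad\int_Q|v|\le\eta,\quad a\int_Q(\gamma-g(u))\le\eta,\quad\int_Q(g(u)-g(v)-\gamma)(u-v)\le\eta.\tag{9}$$

*Proof.* Suppose that such pairs exist along a sequence $\eta\to0$. Put $Q'=\{|v|\le\sqrt\eta\}$, so that $|Q\setminus Q'|\le\sqrt\eta$. By Hölder's inequality and (9), the integral of $|u|+|g(u)|+|v|$ over $Q\setminus Q'$ tends to zero. On that set, the last integrand in (9) is at least $-|\gamma|(|u|+|v|)$. On $Q'$, both $v$ and $g(v)$ tend to zero uniformly. The last two inequalities in (9) therefore yield

$$\int_{Q'}(g(u)-\gamma)u\le o(1),\qquad a\int_{Q'}(\gamma-g(u))\le o(1).$$

Adding them, we obtain $\int_{Q'}(g(u)-g(a))(u-a)\to0$. Thus $u\to a$ in measure on $Q$. Fatou's lemma gives $|a|\ell^{1/p}\le M$, a contradiction. $\square$

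We can now prove the first main result.

**Theorem 3.1.** *For $Y$, $g$ and $F$ as above, the following are equivalent.*

(a) *There are a convex function $j:\mathbb R\to[0,\infty)$ and a constant $C$ with $j\le|g^{-1}|^p\le Cj$.*

(b) *For the compact scheme given by*

$$X=\{u\in H^1(\mathbb R):tu(t)\in L^2(\mathbb R)\},\qquad\zeta u=u,\qquad Ru=-u''+(1+t^2)u,$$

*we have $u_\epsilon(Fw)\to w$ in $Y$ as $\epsilon\to0$, for every $w\in Y$.*

(c) *For some locally compact scheme, $\liminf_{\epsilon\to0}\|u_\epsilon(Fw)\|<\infty$ for every $w\in Y$.*

*If these conditions fail, then for every locally compact scheme the set of $w$ with $\lim_{\epsilon\to0}\|u_\epsilon(Fw)\|=\infty$ is dense in $Y$.*

*Proof.* Assume (a). We use the truncation argument of Brézis and Strauss [2]. Put $f=Fw$ and $u=u_\epsilon(f)$, for the scheme in (b). For $r,\delta>0$, the function $\varphi=\min(1,(u-r)_+/\delta)$ belongs to $X$ and satisfies $\langle Ru,\varphi\rangle\ge0$. Testing (2) with $\varphi$ and letting $\delta\to0$ gives $\int_{\{u>r\}}(g(u)-f)\le0$. Hence

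$$\int(g(u)-s)_+\le\int(f-s)_+$$

for all $s>0$, and for $s=0$ by monotone convergence. The same holds with $-g(u)$ and $-f$ in place of $g(u)$ and $f$. Since $j\ge0$ is convex and $j(0)=0$, it is an integral of the functions $y\mapsto(\pm y-s)_+$, $s\ge0$, against positive measures. Therefore

$$\|u_\epsilon\|^p\le C\int j(g(u_\epsilon))\le C\int j(f)\le C\|w\|^p.\tag{10}$$

Thus $Fu_\epsilon$ is bounded. By (4) and the density of $\zeta(X)$, we get $\int(g(u_\epsilon)-g(w))(u_\epsilon-w)\to0$. Every sequence $\epsilon_n\to0$ therefore has a subsequence along which $u_\epsilon\to w$ almost everywhere. Along it, (10) and the lemmas of Fatou and Scheffé give $j(g(u_\epsilon))\to j(f)$ in $L^1$. Since $|u_\epsilon|^p\le Cj(g(u_\epsilon))$, generalized dominated convergence gives $u_\epsilon\to w$ in $L^p$. This proves (b), and (b) implies (c).

It remains to prove the last assertion when (a) fails. Fix a locally compact scheme, a function $w_0\in Y$ with bounded support, and $\delta>0$. Put $\rho=\|w_0\|+\delta$.

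*Step 1: parameters.* Let $h=|g^{-1}|^p$. The greatest convex minorant of $h$ at $y$ is the infimum of $\theta h(y')+(1-\theta)h(y'')$ over all convex combinations $y=\theta y'+(1-\theta)y''$ [10, Corollary 17.1.5]. As (a) fails, there are $a\ne0$, $\theta\in[0,1]$ and $a',a''\in\mathbb R$ such that

$$g(a)=\theta g(a')+(1-\theta)g(a'')$$

and $(\theta|a'|^p+(1-\theta)|a''|^p)/|a|^p$ is as small as we wish.

Set $\eta_0=\epsilon_0=1$. For $n=1,2,\dots$ make the following choices, in this order.

(i) Choose such numbers $a_n,\theta_n,a_n',a_n''$. Put $\gamma_n=g(a_n)$, and define $\ell_n$ by $|a_n|\ell_n^{1/p}=n+1$. A *pattern of level $n$* is a function $o$ which vanishes outside an interval of length $\ell_n$ and takes the values $a_n'$, $a_n''$ on fractions $\theta_n$, $1-\theta_n$ of that interval. Take the above ratio so small that every such pattern satisfies

$$\|o\|\le2^{-n}\delta,\qquad\|Fo\|\le2^{-n}\min(\epsilon_{n-1},\eta_{n-1}/n).\tag{11}$$

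The mean of $Fo$ over its interval $Q$ is $\gamma_n$. Hence the second bound also holds for $\gamma_n1_Q$.

(ii) Let $\eta_n$ be given by Lemma 3.4 for $a_n$, $\ell_n$ and $M=n$.

(iii) Let $k_n$ be given by Lemma 3.3 for $\rho$, $\ell_n$ and the tolerance

$$\eta_n'=\min\big(\eta_n,\ \eta_{n-1}/(2|\gamma_n|)\big).$$

Choose a family $\mathcal Q_n$ of $2k_n+1$ disjoint intervals of length $\ell_n$, disjoint from the support of $w_0$ and from all earlier families.

(iv) By Lemma 3.2, choose $0<\epsilon_n\le\epsilon_{n-1}/2$ such that

$$a_n\int_Q\big(f-Fu_\epsilon(f)\big)\le\eta_n,\qquad Q\in\mathcal Q_n,\tag{12}$$

whenever $\epsilon\le\epsilon_n$, $\|f\|\le\|Fw_0\|+1$ and $\|u_\epsilon(f)\|\le n$.

*Step 2: the solution.* Put $w_{-1}=w_0$. We define $w_n$ recursively. The functions $w_{n-1}$ and $w_{n-2}$ have norm at most $\rho$ and vanish on the intervals of $\mathcal Q_n$. By (iii), some $Q_n\in\mathcal Q_n$ satisfies

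$$\sup_{0<\epsilon\le1}\int_{Q_n}|u_\epsilon(Fw_i)|\le\eta_n',\qquad i=n-1,\ n-2.\tag{13}$$

Consider periodic patterns $o$ of level $n$ on $Q_n$. As the period tends to zero, $Fo-\gamma_n1_{Q_n}$ stays bounded and tends to zero weakly$^*$ in $L^\infty(Q_n)$. The convergence is therefore uniform on compact subsets of $L^1(Q_n)$. Since the scheme is locally compact, one of these patterns, say $o_n$, satisfies

$$\|\zeta^*(Fo_n-\gamma_n1_{Q_n})\|\le\epsilon_{n+1}.\tag{14}$$

Put $w_n=w_{n-1}+o_n$ and $w=\lim w_n$. Then $\|w-w_0\|\le\delta$. Since the supports are disjoint,

$$f:=Fw=Fw_0+\sum_{n\ge1}Fo_n.$$

*Step 3: divergence.* Define

$$f_n=Fw_{n-1}+\gamma_n1_{Q_n}+\gamma_{n+1}1_{Q_{n+1}}.$$

By (11), $\|f_n\|\le\|Fw_0\|+1$. We claim that $\|u_\epsilon(f_n)\|>n$ for all $\epsilon\le\epsilon_n$.

Suppose instead that $u=u_\epsilon(f_n)$ has norm at most $n$, and let $v=u_\epsilon(Fw_{n-1})$. By (3), (11) and (13),

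$$\int_{Q_n}(g(u)-g(v)-\gamma_n)(u-v)\le\gamma_{n+1}\int_{Q_{n+1}}(u-v)\le\frac{\eta_n}2+\frac{\eta_n}2.$$

Also $\int_{Q_n}|v|\le\eta_n$ by (13), and $a_n\int_{Q_n}(\gamma_n-g(u))\le\eta_n$ by (12). Thus (9) holds on $Q_n$, contrary to (ii). The claim follows.

Finally, (11) and (14) give

$$\|\zeta^*(f-f_n)\|\le\epsilon_{n+1}+\epsilon_{n+2}+\|\zeta\|\sum_{i\ge n+2}2^{-i}\epsilon_{i-1}\le(2+\|\zeta\|)\epsilon_{n+1}.$$

By (3), for $\epsilon_{n+1}\le\epsilon\le\epsilon_n$ we obtain

$$\|u_\epsilon(f)\|\ge n-\|\zeta\|(2+\|\zeta\|)/m.$$

Hence $\|u_\epsilon(Fw)\|\to\infty$. As $w_0$ and $\delta$ were arbitrary, the proof is complete. $\square$

The preceding argument uses compactness to hide rapid oscillations from the scheme. For a specially constructed operator, it is enough that $\zeta$ miss a single vector.

**Theorem 3.2.** *Let $Y$ be an infinite-dimensional separable real Banach space. There are a convex function $\Phi:Y\to\mathbb R$ with Lipschitz derivative $F$, and functionals $e_1^*,e_2^*,\psi\in Y^*$, such that the following holds for every scheme $(X,\zeta,R)$.*

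(a) *If $\zeta$ is onto, then $\sup_{\epsilon>0}\|u_\epsilon(f)\|<\infty$ for every $f\in F(Y)$.*

(b) *If $\zeta$ is not onto, there is $\lambda\in[0,1]$ such that, for $f_\lambda=\lambda e_1^*+\lambda^2e_2^*$, the equation $Fu=f_\lambda$ has exactly one solution and*

$$\lim_{\epsilon\to0}\langle\psi,u_\epsilon(f_\lambda)\rangle=+\infty.$$

*Proof.* Part (a) holds for any monotone $F$: apply (4) with $F\zeta z=f$. For (b), we build into $\Phi$ a countable list of affine constraints, from which the digits of $\lambda$ will select those suited to the scheme.

*Step 1: the operator.* Write $Y=\mathbb R^2\oplus Y_0$, with coordinate functionals $e_1^*,e_2^*$ and continuous projection $\pi:Y\to Y_0$. Put $u_i=\langle e_i^*,u\rangle$ for $i=1,2$. Functionals on $Y_0$ are extended to $Y$ by composition with $\pi$.

Let $D=\{d_1,d_2,\dots\}$ be a countable $\mathbb Q$-linear subspace of $Y_0^*$ separating the points of $Y_0$. Its real span has countable algebraic dimension, so there is $\psi\in Y_0^*$ outside that span. Choose $v_k\in Y_0$ with

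$$d_j(v_k)=0\quad(j\le k),\qquad\psi(v_k)=k.$$

Let $W$ be the union of the closed unit ball of $Y_0$ and its translates by $v_1,v_2,\dots$. Every $d\in D$ is bounded on $W$.

A *test family* is a nonempty finite set of affine functions $d+r$ on $Y_0$, with $d\in D$ and $r\in\mathbb Q$. Let $\mathcal A_1,\mathcal A_2,\dots$ list all test families, each infinitely often. Choose $c_N>0$ such that

$$c_Na\le16^{-N}/4\quad\text{on }W,\qquad a\in\mathcal A_N.\tag{15}$$

Let $T_N$ be the set of numbers $\sum_{k\le N}\delta_k4^{-k}$ with $\delta_k\in\{0,1\}$ and $\delta_N=1$. Define

$$\Phi_N(u)=\frac{\omega_N}2\sum_{t\in T_N}\sum_{a\in\mathcal A_N}\big(c_Na(\pi u)+2tu_1-t^2-u_2\big)_+^2.$$

Here $\omega_N>0$ is so small that $\Phi_N(u)\le2^{-N}(1+\|u\|^2)$, and that both $\|\Phi_N'(0)\|$ and the Lipschitz constant of $\Phi_N'$ are at most $2^{-N}$. Then

$$\Phi(u)=\tfrac12(u_1^2+u_2^2)+\sum_N\Phi_N(u)$$

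is convex, and $F=\Phi'$ is Lipschitz. The operator $F-f_\lambda$ is the derivative of the nonnegative convex function

$$E_\lambda(u)=\tfrac12(u_1-\lambda)^2+\tfrac12(u_2-\lambda^2)^2+\sum_N\Phi_N(u).$$

We shall use the identity

$$2tu_1-t^2-u_2=-(\lambda-t)^2+2t(u_1-\lambda)-(u_2-\lambda^2).\tag{16}$$

*Step 2: three observations.* Fix a scheme with $\zeta$ not onto, and put $\zeta_0=\pi\zeta$. Then $\zeta_0$ is not onto $Y_0$. Otherwise the range of $\zeta$ would have finite codimension, and so would be closed as well as dense.

(A) *If $w\in Y_0\setminus\zeta_0(X)$ and $r\in\mathbb R$, then $(\zeta_0^*\psi,r)$ lies in the norm closure of $\{(\zeta_0^*d,d(w)):d\in D\}$ in $X^*\times\mathbb R$.*

Indeed, this closure is a real subspace. If $(x,s)\in X\times\mathbb R$ annihilates it, then $\zeta_0x+sw=0$, whence $s=0$ and $\zeta_0x=0$. Thus $(x,s)$ also annihilates $(\zeta_0^*\psi,r)$. The Hahn–Banach theorem and the reflexivity of $X$ give (A).

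(B) *For every open ball $U\subset Y_0$, there is a compact set $K\subset X$ such that $\zeta_0(K)\subset U$ and the $\mathbb R^2$-components of the points of $\zeta(K)$ cover $[0,1]^2$.*

By density, there are three points of $X$ whose images have $Y_0$-components in $U$ and whose $\mathbb R^2$-components span a triangle containing the square. Take their convex hull.

(C) *For every compact $K\subset X$, there is $C(K)\ge1+\max_{z\in K}\|z\|$, independent of $\lambda$ and $\epsilon$, with the following property. If $E_\lambda(\zeta z)\le\epsilon$ for some $z\in K$, then*

$$\|x_\epsilon(f_\lambda)\|\le C(K),\qquad E_\lambda(u_\epsilon(f_\lambda))\le C(K)\epsilon.$$

In fact, convexity and (4) give

$$E_\lambda(u_\epsilon)+\frac{m\epsilon}2\|x_\epsilon-z\|^2\le E_\lambda(\zeta z)+\frac\epsilon{2m}\|Rz\|^2,$$

and $R$ is bounded on $K$ by Theorem 2.1.

*Step 3: the constraints.* Fix integers $s_j>4\|d_j\|+1$. Let $U_{-1}=U_0$ be the open unit ball of $Y_0$, and let $C_0=1$. We construct test families $\mathcal B_n$ and nested open balls $U_n$ of radius at most $2^{-n}$. At stage $n\ge1$ we proceed as follows.

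Choose an integer $k_n\ge n+2+\|\psi\|$ so large that the linear parts of all members of $\mathcal B_1,\dots,\mathcal B_{n-1}$ vanish at $v_{k_n}$. Apply (B) to $U_{n-1}+v_{k_n}$ to obtain $K_n$, and put $C_n=\max(C_{n-1},C(K_n))$.

The ball $U_{n-1}$ contains a point outside the proper subspace $\zeta_0(X)$. By (A), there is $\varphi_n\in D$ which exceeds $n$ at that point and satisfies

$$\|\zeta_0^*(\varphi_n-\psi)\|\le1/C_n.\tag{17}$$

Choose $U_n$ with closure contained in $U_{n-1}\cap\{\varphi_n>n\}$. For $j\le n$, choose a rational $r_{j,n}$ within $1$ of the value of $2^nd_j$ at the centre of $U_{n-2}$. Let $\mathcal B_n$ consist of $n-\varphi_n$ and the functions

$$\pm(2^nd_j-r_{j,n})-s_j,\qquad j\le n.\tag{18}$$

The functions (18) are negative on $U_{n-2}$. Hence all members of $\mathcal B_n$ are negative on $U_n$. This completes the construction.

Let $w^*$ be the common point of the balls $U_n$. We record two consequences. First,

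$$a(\zeta_0z)\le0\qquad\text{for }z\in K_n,\quad a\in\mathcal B_1\cup\dots\cup\mathcal B_{n+1}.\tag{19}$$

To see this, write $\zeta_0z=w+v_{k_n}$ with $w\in U_{n-1}$. The members of $\mathcal B_1,\dots,\mathcal B_{n-1}$, and the functions (18) of levels $n$ and $n+1$, take the same value at $\zeta_0z$ as at $w$. That value is negative. For the two remaining functions, note that $\psi(\zeta_0z)\ge n+2$ and $\|z\|\le C_n\le C_{n+1}$. Thus (17) gives $\varphi_i(\zeta_0z)\ge n+1$ for $i=n,n+1$.

Secondly,

$$a(w)\le1\ \text{ for all }a\in\textstyle\bigcup_n\mathcal B_n\quad\Longrightarrow\quad w=w^*.\tag{20}$$

Indeed, (18) then gives $|d_j(w-w^*)|\le2^{-n}(2s_j+1)$ for all $n\ge j$.

*Step 4: the right-hand side.* Choose integers $N_1<N_2<\cdots$ and numbers $\epsilon_n\searrow0$, in the order $N_1,\epsilon_1,N_2,\epsilon_2,\dots$, so that $\mathcal A_{N_n}=\mathcal B_n$ and

$$(\omega_{N_n}^{-1/2}+3)\sqrt{2C_n\epsilon_n}\le c_{N_n}/2,\qquad4\cdot16^{-N_{n+1}}\le c_{N_n},\tag{21}$$

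$$\sum_{N\ge N_{n+2}}\Phi_N\le\epsilon_{n+1}\quad\text{on }\zeta(K_n).\tag{22}$$

This is possible because each test family occurs infinitely often. Put

$$\lambda=\sum_{i\ge1}4^{-N_i},\qquad t_n=\sum_{i\le n}4^{-N_i}\in T_{N_n}.$$

By (21), $(\lambda-t_n)^2\le c_{N_n}/2$. The definition of $\Phi_{N_n}$ and (16) therefore give, for $a\in\mathcal B_n$,

$$c_{N_n}a(\pi u)\le c_{N_n}/2+(\omega_{N_n}^{-1/2}+3)\sqrt{2E_\lambda(u)}.$$

Consequently,

$$E_\lambda(u)\le C_n\epsilon_n\quad\Longrightarrow\quad a(\pi u)\le1\ \text{ for all }a\in\mathcal B_n.\tag{23}$$

If $N$ is not one of the $N_i$, comparison of base-four digits gives $|\lambda-t|\ge4^{-N}/2$ for all $t\in T_N$. By (15) and (16), for such $N$,

$$\Phi_N(\lambda,\lambda^2,w)=0,\qquad w\in W.\tag{24}$$

It follows from (16), (24) and the choice of $w^*$ that $E_\lambda(\lambda,\lambda^2,w^*)=0$. Thus the solutions of $Fu=f_\lambda$ are exactly the zeros of $E_\lambda$. By (23) and (20), there is no other zero.

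Now let $\epsilon_{n+1}\le\epsilon\le\epsilon_n$. Choose $z\in K_n$ such that $\zeta z$ has $\mathbb R^2$-component $(\lambda,\lambda^2)$. Since $\zeta_0z\in W$, relations (16), (19), (22) and (24) give $E_\lambda(\zeta z)\le\epsilon_{n+1}\le\epsilon$. By (C), $\|x_\epsilon\|\le C_n$ and $E_\lambda(u_\epsilon)\le C_n\epsilon_n$. Hence (23) gives $\varphi_n(\zeta_0x_\epsilon)\ge n-1$, and (17) gives

$$\langle\psi,u_\epsilon(f_\lambda)\rangle\ge n-2.$$

This proves (b). $\square$

Our last theorem shows that, in Hilbert space, an operator which defeats all compact schemes must be nonlinear. The proof uses quasicentral approximate units in the sense of Arveson [1], which we construct directly.

**Theorem 3.3.** *Let $F$ be a bounded linear monotone operator on a separable real Hilbert space $Y$. There is a compact scheme, with $X=Y$ and $R=I$, such that for every $f\in F(Y)$, $u_\epsilon(f)$ converges in norm to the minimal norm solution of $Fu=f$ as $\epsilon\to0$.*

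*Proof.* Since $F+F^*\ge0$, we have $\ker F=\ker F^*$, so this subspace reduces $F$. On it we take for $\zeta$ any compact positive injective operator. The corresponding component of $u_\epsilon$ is then zero. We may therefore assume that $F$ is injective, so that $F^*$ has dense range.

Let $V_0$ be a finite-dimensional subspace and let $\delta>0$. We first find a self-adjoint finite rank operator $A$ with

$$0\le A\le I,\qquad A=I\text{ on }V_0,\qquad\langle AFe,e\rangle\ge-\delta\|e\|^2\quad(e\in Y).\tag{25}$$

Put $V_{i+1}=V_i+FV_i+F^*V_i$. Let $H$ be the average of the orthogonal projections onto $V_0,\dots,V_{n-1}$. The operator $F$ is block tridiagonal with respect to

$$V_0,\quad V_1\ominus V_0,\quad\dots,\quad V_{n-1}\ominus V_{n-2},\quad V_{n-1}^\perp.$$

On these blocks, $H$ takes the values $1,1-1/n,\dots,0$. Hence $\|HF-FH\|\le2\|F\|/n$. Since

$$\langle H^2Fe,e\rangle=\langle FHe,He\rangle+\langle(HF-FH)e,He\rangle,$$

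the operator $A=H^2$ satisfies (25) for large $n$.

Let $(y_k)$ be dense in $Y$, and start with $A_1=0$ and $\epsilon_1=1$. Given $A_k$, let $P_k$ be the orthogonal projection onto its range. Since $F^*$ has dense range, there is a finite rank operator $L_k$ with $\|P_k-L_kF\|\le1/8$. Choose $0<\epsilon_{k+1}\le\epsilon_k/2$ with

$$2^{k+1}\epsilon_{k+1}\|L_k\|\le1/8.$$

Then choose $A_{k+1}$ as in (25), with $\delta=\epsilon_{k+1}/8$ and with $V_0$ spanned by $y_k$ and the ranges of $A_k$ and $L_k^*$.

The operator $J=\sum_k2^{-k}A_k$ is compact, positive and injective. We take $\zeta=J^{1/2}$. For $k\ge2$, define

$$J_k=\sum_{i\le k}2^{-i}A_i+2^{-k}I,\qquad S_k=\sum_{i>k}2^{k-i}A_i,\qquad M_k=2^{-k}J_k^{-1}.$$

As $A_iA_j=A_jA_i=A_i$ for $i<j$, we have $J=J_kS_k$. By construction, $L_{k-1}S_k=L_{k-1}$. Moreover, $P_{k-1}$ commutes with $J_k$, and $J_k=2^{-k}(A_k+I)$ on its kernel. Therefore

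$$\tfrac12(I-P_{k-1})\le M_k\le I.\tag{26}$$

Let $w\in Y$, $\epsilon_{k+1}\le\epsilon\le\epsilon_k$ and $e=w-u_\epsilon(Fw)$. Equation (2) gives $JFe=\epsilon(w-e)$, that is,

$$S_kFe=2^k\epsilon M_k(w-e).\tag{27}$$

Applying $L_{k-1}$ to (27), we obtain

$$\|P_{k-1}e\|\le\tfrac18\|e\|+\|L_{k-1}Fe\|\le\tfrac14\|e\|+\tfrac18\|w\|.$$

By (25), $\langle S_kFe,e\rangle\ge-\epsilon\|e\|^2/8$. Pairing (27) with $e$ and using (26), we also obtain

$$\tfrac12\big(\|e\|^2-\|P_{k-1}e\|^2\big)\le\|w\|\|e\|+\tfrac18\|e\|^2.$$

If $\|e\|\ge\|w\|$, the first estimate gives $\|P_{k-1}e\|\le\|e\|/2$, and the second then gives $\|e\|\le4\|w\|$. Thus the linear maps $w\mapsto w-u_\epsilon(Fw)$ have norm at most $4$ for all $\epsilon\le\epsilon_2$.

If $w\in\zeta(X)$, then $x_\epsilon(Fw)$ is bounded by (4), so the family $u_\epsilon(Fw)$ is relatively compact. Each of its cluster points $u$ as $\epsilon\to0$ satisfies $JF(u-w)=0$, and hence equals $w$. The uniform bound and the density of $\zeta(X)$ extend the convergence to every $w\in Y$. $\square$

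**Example 3.1.** Let $Y=L^2(\mathbb R)$, $q\ge1$ and

$$g(r)=\frac{|r|^{q-1}r}{1+|r|^{q-1}}.$$

Then $F$ is Lipschitz and strictly monotone, and $|g^{-1}(y)|^2$ is comparable to $|y|^{2/q}+y^2$. The latter function is convex when $q\le2$. When $q>2$ it is not $O(|y|)$ at the origin, whereas every finite convex function vanishing there is. Thus the conditions of Theorem 3.1 hold exactly when $q\le2$. In particular, every locally compact scheme diverges for a dense set of solutions of

$$\frac{u^3}{1+u^2}=f.$$

**Example 3.2.** Let $Y$ be separable and not reflexive, for instance $L^1(0,1)$, $C[0,1]$ or $W^{1,1}(0,1)$. No continuous linear map from a reflexive space is onto $Y$. Hence alternative (b) of Theorem 3.2 holds for every scheme, with one and the same operator $F$.

## 4. CONCLUDING REMARKS

The regularized inequality (3) of [5] allows perturbed data and contains an error term. Neither feature affects the divergence proved here. Take $\Omega_n=\Omega=Y$, and suppose, as in [5], that $\|F_nu-Fu\|\le\epsilon_n\kappa(\|u\|)$ with $\kappa\le\kappa_0$, and that $\|f_n-f\|\le C\epsilon_n$. If $\tilde x_n$ is any solution of that inequality, testing it with $x_{\epsilon_n}(f)$ gives

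$$m\|\tilde x_n-x_{\epsilon_n}(f)\|\le(2\kappa_0+C)\|\zeta\|.$$

In our examples, therefore, $\|\zeta\tilde x_n\|\to\infty$ for every sequence $\epsilon_n\to0$ and every choice of the $\tilde x_n$. So the boundedness hypothesis of [5, Theorem 3.2] cannot be replaced by unique solvability, even if $F$ is monotone and Lipschitz, the scheme is designed for $F$, and only a weakly convergent subsequence in $Y$ is sought.

The negative results concern schemes that depend on neither $f$ nor $\epsilon$. Some restriction of the first kind is necessary, since by (4) any scheme whose range contains a solution gives bounded approximations. In Theorem 3.2 the selected equation is uniquely solvable, but $F$ is not claimed to be strictly monotone. We do not know whether a strictly monotone operator on Hilbert space can defeat all non-surjective schemes, as the operator $u\mapsto u^3/(1+u^2)$ defeats all compact ones.
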